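# The Exact Worst-Case Latency of Over-the-Air Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air principal component analysis (AirPCA) runs gradient descent on the reconstruction error and relies on channel noise to leave saddle points. Zhang, Zhu, Wang, Lau and Huang bounded the number of rounds needed to approach the optimum by $O(\mu^{-2}\delta^{-1})$, where $\mu$ is the step-size and $\delta$ the failure probability. We determine this latency, including its leading constant. If $\Delta$ is the eigengap, reaching distance $r$ from the worst orthonormal initial point takes
$$\frac1{4\mu\Delta}\Big[\log\frac1{\mu r^2}+O(1)\Big]$$
rounds. This holds for every subspace dimension and every causal power control with a fixed power range. The upper and lower bounds are non-asymptotic and concern the unmodified algorithm, which never orthonormalizes its iterate. For a nonsingular covariance matrix, the order $\mu^{-1}\log(1/\mu)$ holds from arbitrary initial points. Finally, a two-level power schedule removes the term $\log(1/\mu)$.

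## I. Introduction

Distributed PCA seeks the dominant subspace of data held by many devices. In the AirPCA design of Zhang et al. [1], the devices transmit their gradients simultaneously and the channel adds them. The server therefore descends along a noisy gradient, and the noise keeps it from resting at a saddle point. The main convergence result [1, Theorem 3] guarantees entry into an optimum region after $O(\mu^{-2}\delta^{-1})$ rounds. It assumes that the error function is bounded, globally smooth and strongly convex near its minimizer. The actual error function is an unbounded quartic, and its minimizers form a continuum when more than one component is sought.

The analysis in [1] follows Ge et al. [2] in charging each escape against a small drop in the objective. Later general guarantees [3]–[5] also certify a number of rounds that exceeds $1/\mu$ by a power of $1/\mu$. Large-deviation estimates [6] resolve convergence times on an exponential scale. Sharper results are available for Oja's algorithm [7], [8] and noisy power methods [9]–[11]. Those algorithms orthonormalize their iterates, and the guarantees need an initial subspace, usually random, that already overlaps every principal direction.

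The closest work uses diffusions. Building on Kifer [12], Hu and Li [13] obtained the order $\mu^{-1}\log(1/\mu)$ for a continuous-time model with isolated, nondegenerate stationary points. Li, Wang, Liu and Zhang [14] divided the one-component Oja iteration into three phases. By an argument that they describe as heuristic, they predicted the analogue of our constant, an abrupt transition, and a factor of two between cold and warm starts. Chen, Yang, Wang and Zhao [15] treated several components in the diffusion limit, with orthonormalization and with crossing times computed from a particular saddle. We take the three-phase picture from [14], [15].

Two difficulties separate that picture from a theorem about AirPCA. First, a path can visit many saddles, and adding their escape times loses the constant. Second, the noiseless flow preserves orthonormality [16], but the noisy recursion does not. The resulting drift is as large as the noise and can oppose the escape. We handle the first difficulty with one potential function for all saddles. For the second, we show that the accumulated adverse drift grows only like the square root of time, up to a logarithm.

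Our contributions are as follows.

- **Convergence analysis:** We prove a last-iterate guarantee with leading term $\log(1/\mu)/(4\mu\Delta)$. The next term depends on neither the data dimension nor the number of saddles, and it is nearly linear in $\log(1/\delta)$.
- **Matching converse:** We show that the leading term is exact, as is its dependence on the target accuracy.
- **Power control:** No policy with a fixed power range changes the leading term. An open-loop schedule with initial power proportional to $\mu$ removes it.

Section II describes the system, Section III states the convergence results, and Section IV treats power control. Section V concludes, and the Appendix contains the longer proofs.

## II. Over-the-Air PCA System

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

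### A. Distributed PCA Problem and Algorithm

Let $R\in\mathbb R^{D\times D}$ be the sample covariance matrix of the pooled data. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_D\ge0$, with orthonormal eigenvectors $u_1,\dots,u_D$. Fix $d<D$, put $U=[u_1,\dots,u_d]$, and assume $\Delta=\lambda_d-\lambda_{d+1}>0$. The reconstruction error of $W\in\mathbb R^{D\times d}$ is
$$F(W)=\operatorname{tr}R+\operatorname{tr}\big[W^TRW(W^TW-2I)\big].\tag{1}$$
AirPCA performs the update
$$W_{n+1}=W_n-\mu\big(\nabla F(W_n)+\xi_n\big).\tag{2}$$

### B. Over-the-Air Aggregation

In [1], gradient entries are paired into complex symbols, and the noise on symbol $i$ is
$$[\xi_n]_i=\frac1{|\mathcal K_n^{(i)}|}\Big(\frac{\nu}{\sqrt{P_n}}z_n^{(i)}+\sum_{k\in\mathcal K_n^{(i)}}e_k^{(i)}(W_n)\Big).\tag{3}$$
Here $z_n^{(i)}\sim\mathcal{CN}(0,\sigma_z^2)$ is channel noise, $\nu$ is a normalization constant and $P_n$ is the receive power. The set $\mathcal K_n^{(i)}$ contains those of the $K$ devices whose sub-channel is not truncated. The deviations $e_k^{(i)}$ of the local gradients from the global gradient sum to zero over all devices.

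Fading and channel noise are independent, and each is i.i.d. over its indices. We condition on $|\mathcal K_n^{(i)}|\ge K_0$, where $K_0=1$ is the convention of [1]. A *causal policy* chooses $P_n\in[P_{\min},P_{\max}]$ as any function of the history $\mathcal F_n$ preceding round $n$.

## III. Convergence Analysis for AirPCA

### A. Definitions and Assumptions

Let $\mathsf E_n$ denote expectation given $\mathcal F_n$. Only the following property of the noise is used.

**Assumption 1.** There are constants $0<V_{\min}\le V_{\max}$ such that, whenever $\|W_n\|_2\le2$, every matrix $H$ satisfies
$$\mathsf E_ne^{\langle H,\xi_n\rangle}\le e^{V_{\max}\|H\|^2/2},\qquad \mathsf E_n\langle H,\xi_n\rangle^2\ge V_{\min}\|H\|^2 .$$

The noise (3) satisfies this under every causal policy. Indeed, the polynomials $e_k^{(i)}$ are bounded on the ball by some $B$, and the active set is uniformly distributed given its size. Hoeffding's moment bound for sampling without replacement [17] then allows
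$$V_{\max}=\frac{B^2}{K_0}+\frac{\nu^2\sigma_z^2}{2K_0^2P_{\min}},\qquad V_{\min}=\frac{\nu^2\sigma_z^2}{2K^2P_{\max}}.\tag{4}$$
The same argument works on any larger ball.

For $\delta\in(0,1)$ and a sufficiently large absolute constant $C_1$, set
$$h=2\mu\Delta,\quad a=\sqrt{\frac{\mu V_{\min}}{2\Delta}},\quad s=\sqrt{\frac{\mu V_{\max}}{2\Delta}},\quad \rho=\frac{V_{\max}}{V_{\min}},\quad \kappa=\frac{\lambda_1}{\Delta},$$
$$\ell=\log(15/\delta),\qquad w=C_1\rho d^3\ell\log(\kappa\rho d\ell).$$

**Definition 1 (Admissibility).** A horizon $N$ is *admissible* if $T=Nh$ satisfies $T\ge w+|\log a|$ and
$$\mu\le(\kappa T)^{-8}\min\Big\{\frac{V_{\min}}{8\Delta^3},\frac{2\Delta}{D^2V_{\max}}\Big\}.\tag{5}$$
An initial point is *admissible* if $\|I-W_0^TW_0\|\le s$.

For fixed system parameters and $T=O(\log(1/\mu))$, condition (5) holds for all small $\mu$. Every orthonormal initial point is admissible, including the point $[I_d,0]^T$ used in [1].

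**Definition 2 (Regions).** Let $\operatorname{dist}(W)=\min_Q\|W-UQ\|$, the minimum being over orthogonal $d\times d$ matrices. Put $c=\kappa^4w^2a$ and $r_0=1/(64\kappa)$.

- The *saddle region* is $\mathcal R_{\rm sa}=\{W:\sigma_d(U^TW)<c\}$.
- The *optimum region* of radius $r$ is $\mathcal R_{\rm op}(r)=\{W:\operatorname{dist}(W)\le r\}$.
- The *transit region* is the complement of $\mathcal R_{\rm sa}\cup\mathcal R_{\rm op}(r_0)$.

The minimum over $Q$ is needed because $F(WQ)=F(W)$. Every non-optimal orthonormal stationary point spans a non-principal invariant subspace of $R$, and hence lies in $\mathcal R_{\rm sa}$.

### B. Gradient Descent in the Different Regions

*1) Descent in the saddle region.*

**Theorem 1 (Escape).** Let $N$ and $W_0$ be admissible. With probability at least $1-8e^{-\ell}$, some $n\le w/h$ has $W_n\notin\mathcal R_{\rm sa}$.

*Proof.* See Appendix D.

Thus $O(1/\mu)$ rounds of noise create an overlap with all $d$ principal directions at once. This is the only stage that needs a lower bound on the noise variance.

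*2) Descent in the transit region.*

**Theorem 2 (Transit).** Let $N$ and $W_0$ be admissible. With probability at least $1-11e^{-\ell}$, the path enters $\mathcal R_{\rm op}(r_0)$ within $(w+\log(1/a))/h$ rounds.

*Proof.* See Appendix E.

The smallest overlap keeps growing geometrically even when the path passes near further saddles. The logarithm is therefore paid only once.

*3) Descent in the optimum region.*

**Theorem 3 (Local convergence).** Suppose that $4h\kappa\le1$, $\operatorname{dist}(W_0)\le r_0$ and $6s\sqrt{nh(Dd+\ell)}\le r_0$. With probability at least $1-2e^{-\ell}$,
$$\operatorname{dist}(W_n)\le e^{-nh}+9s\sqrt{Dd+\ell}.$$

*Proof.* See Appendix F.

### C. Convergence Likelihood and Accuracy

The three stages combine into our main result.

**Theorem 4 (Global convergence).** Let $N$ and $W_0$ be admissible. With probability at least $1-\delta$,
$$\operatorname{dist}(W_N)\le\frac{e^{w-2\mu\Delta N}}{a}+9s\sqrt{Dd+\ell}.$$
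In particular, if $r\ge18s\sqrt{Dd+\ell}$, then $W_N\in\mathcal R_{\rm op}(r)$ on this event as soon as
$$N\ge\frac1{4\mu\Delta}\Big[\log\frac{8\Delta}{\mu V_{\min}r^2}+2w\Big].\tag{6}$$

*Proof.* Let $\tau$ be the first entrance time into $\mathcal R_{\rm op}(r_0)$. On the event of Theorem 2, we have $\tau h\le w+\log(1/a)\le T$. Apply Theorem 3 conditionally on $\mathcal F_\tau$, with $n=N-\tau$. Its hypotheses follow from (5). The total failure probability is at most $13e^{-\ell}\le\delta$. ∎

The excess error on $\mathcal R_{\rm op}(r)$ is $O(r^2)$. Taking $\mu$ proportional to $\varepsilon$ therefore gives excess error $\varepsilon$ in $O(\varepsilon^{-1}\log(1/\varepsilon))$ rounds. At the same step-size, the bound of [1] is of order $\varepsilon^{-2}$.

**Theorem 5 (Converse).** Let $N$ be admissible, let $\kappa T^3s\le r\le1/2$, and let $W_0=[u_1,\dots,u_{d-1},u_{d+1}]$. With probability at least $1-\delta$, we have $W_n\notin\mathcal R_{\rm op}(r)$ for every $n\le N$ such that
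$$n\le\frac1{2\mu\Delta}\log\frac1{4000\,\kappa sr\sqrt{Dd+\ell}} .$$

*Proof.* See Appendix G.

Define the *latency* $N^\star(r)$ as the least $N$ such that, from every orthonormal initial point, the path enters $\mathcal R_{\rm op}(r)$ by round $N$ with probability at least $1-\delta$. Combining (6) with Theorem 5 for $T\approx2\log(1/\mu)$ gives the following.

**Corollary 1 (Exact latency).** Fix $R$, $d$, $V_{\min}$, $V_{\max}$ and $\delta<1/2$. As $\mu\to0$,
$$N^\star(r)=\frac1{4\mu\Delta}\Big[\log\frac1{\mu r^2}+O(1)\Big],\tag{7}$$
uniformly over noise processes satisfying Assumption 1 and over $\sqrt\mu\log^4(1/\mu)\le r\le1/2$.

These results allow $R$ to be singular. In that case $F$ can have spurious minima away from the orthonormal matrices. By (1), any $W$ with $RW=0$ and $W^TW\succ2I$ is one, as observed in [18], and the strict-saddle premise of [1] then fails. For nonsingular $R$, the restriction on the initial point can be removed.

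**Corollary 2 (Arbitrary initial point).** Let $\lambda_D>0$ and let the noise be (3), with a fixed power range. Fix $r>0$, $\delta$ and a bounded set of initial points. For all small $\mu$, every causal policy and every $W_0$ in that set, we have $W_N\in\mathcal R_{\rm op}(r)$ with probability at least $1-\delta$, where
$$N=\Big\lceil\Big(\frac1\Delta+\frac1{\lambda_D}\Big)\frac{\log(1/\mu)}{4\mu}\Big\rceil .$$

*Proof.* See Appendix H.

## IV. Power Control

By (4) and (7), all causal policies with a fixed power range have the same leading latency. Adapting the power to the current region can save only $O(1/\mu)$ rounds. The proof of Theorem 5 does not use the variance lower bound, so the same limit applies to the region-adaptive schemes of [1] whenever $P_{\min}$ is fixed. A larger gain is possible if the low power level decreases with the step-size.

**Corollary 3 (Two-level schedule).** Fix a receive power $\bar P$. There are constants $p_0,T_0$, independent of $\mu$ and $r$, with the following property. If $P_n=p_0\mu$ in the first $\lceil T_0/h\rceil$ rounds and $P_n=\bar P$ afterwards, then for small $\mu$ and for $r$ as in Corollary 1,
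$$N^\star(r)\le\frac1{4\mu\Delta}\Big[\log\frac1{r^2}+O(1)\Big].$$

*Proof.* Use $\delta/2$ in place of $\delta$. For small $\mu$, the first part of the schedule satisfies Assumption 1 with $V_{\min}=\nu^2\sigma_z^2/(2K^2p_0\mu)$ and $\rho=2K^2$. Then $w$ is fixed, while $a$ and $s$ are proportional to $p_0^{-1/2}$ and independent of $\mu$.

Put $T_0=w+\log(2/(ar_0))$, which is $O(\log p_0)$. Choose $p_0$ so large that $Ds\le(\kappa(T_0+1))^{-4}$ and $18s\sqrt{Dd+\ell}\le r_0$. The horizon $\lceil T_0/h\rceil$ is then admissible for small $\mu$, and Theorem 4 places its last iterate in $\mathcal R_{\rm op}(r_0)$. Now apply Theorem 3 at power $\bar P$, with $n=\lceil h^{-1}\log(2/r)\rceil$. ∎

For fixed $r$, this schedule is faster than fixed power by a factor of order $\log(1/\mu)$. At the smallest radius in Corollary 1, the guaranteed factor tends to two. The schedule needs no region detection and, for small $\mu$, never exceeds $\bar P$. Its first part lets the channel play the role of a random initialization.

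## V. Concluding Remarks

We have determined the worst-case latency of AirPCA over orthonormal initial points up to $O(1/\mu)$ rounds. The step-size condition (5) is polynomial but conservative, and we do not claim that the dependence of $w$ on $d$ and $\rho$ is optimal. Whether the term $1/\lambda_D$ in Corollary 2 is necessary remains open. The converse concerns the recursion (2) and does not rule out faster protocols of a different kind.

## VI. Appendix

Divide $R$ by $\Delta$, so that the gap is $1$ and $\|R\|_2=\kappa$. We call $nh$ the *time* of round $n$. Put
$$E=I-W^TW,\quad M=W^TRW,\quad \Gamma=RW-WM,\quad f(W)=\Gamma+RWE .$$
Then (2) reads $W_{n+1}=W_n+X_n$, where $X_n=hf(W_n)+Z_n$ and $Z_n=-\mu\xi_n$.

Call a sequence $\zeta_n$ *$v$-sub-Gaussian* if $\zeta_n$ is $\mathcal F_{n+1}$-measurable and $\mathsf E_ne^{\langle H,\zeta_n\rangle}\le e^{v\|H\|^2/2}$ for all $H$. The sequence $Z_n$ is $hs^2$-sub-Gaussian, with conditional covariance at least $ha^2I$. After a first exit from $\|W\|_2\le2$, we replace it by Gaussian noise with these properties. No exit occurs on the events constructed below, so the conclusions hold for the original process.

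The letter $C$ denotes absolute constants that do not depend on $C_1$, which is chosen last. Admissibility is used in the form
$$\max\{h/a,\ Ds\}\le(\kappa T)^{-4},\qquad \rho d^3\ell\le2w/C_1\le2T/C_1.\tag{8}$$

We use three standard facts about singular values [19], [20].

- **(F1)** The vector $(\sigma_j(A)-\sigma_j(A'))_j$ has $1$-norm at most $\|A-A'\|_*$ and Euclidean norm at most $\|A-A'\|$. In particular, the distance from $A$ to $\{\sigma_d\ge\theta\}$ is $(\sum_j(\theta-\sigma_j(A))_+^2)^{1/2}$.
- **(F2)** If $\psi$ is even and convex, and $(x_j)$, $(y_j)$ are orthonormal families, then $\sum_j\psi(\sigma_j(A))\ge\sum_j\psi(x_j^TAy_j)$.
- **(F3)** Along a line segment $A(\tau)$, each $\sigma_j$ is Lipschitz and piecewise analytic. Apart from finitely many points, wherever $\sigma_j>0$ its derivative is $x^T\dot Ay$ for some associated pair of unit singular vectors.

### A. Lemma 1 and Its Proof

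**Lemma 1.** Let $\zeta_k\in\mathbb R^m$ be $v$-sub-Gaussian, and fix $n$ and $\ell'>0$. Each of the following holds with probability at least $1-e^{-\ell'}$.

(a) For given $\mathcal F_k$-measurable $H_k$ with $\|H_k\|\le\bar H$, we have $\sum_{k<n}\langle H_k,\zeta_k\rangle\le\bar H\sqrt{2nv\ell'}$.

(b) $\sum_{k<n}\|\zeta_k\|^2\le v(2mn+4\ell')$.

(c) Let $\gamma>0$ and $\mathcal F_k$-measurable vectors $Y_k$ be given. Whenever $n'\le n$ and numbers $z_k,q_k\ge0$ satisfy
$$\|Y_k\|\le\gamma z_k+q_k,\qquad z_{k+1}\le\|Y_k+\zeta_k\|+q_k\qquad(k<n'),$$
we have
$$\gamma^{-n'}z_{n'}\le z_0+2\sum_{k<n'}\gamma^{-k-1}q_k+6\Big(v(m+\ell')\sum_{k=1}^n\gamma^{-2k}\Big)^{1/2}.$$

*Proof.* Part (a) is Chernoff's bound. Averaging the sub-Gaussian inequality over a Gaussian $H$ gives $\mathsf E_ke^{\|\zeta_k\|^2/(4v)}\le2^{m/2}$, which yields (b).

For (c), we rotate the increments, in the spirit of the dimension reduction of Kallenberg and Sztencel [21]. Set $S_0=0$ and $S_{k+1}=S_k+\gamma^{-k-1}O_k\zeta_k$. Here $O_k$ is an $\mathcal F_k$-measurable orthogonal matrix that puts $O_kY_k$ and $S_k$ on a common ray from the origin.

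The martingale $S_n$ is sub-Gaussian with parameter $\bar v=v\sum_{k=1}^n\gamma^{-2k}$. Doob's inequality for $e^{\|S_k\|^2/(4\bar v)}$ gives, with the required probability,
$$S^*:=\max_{k\le n}\|S_k\|\le2\sqrt{\bar v(m+\ell')}.$$

We show by induction that $\gamma^{-k}z_k\le\|S_k\|+\beta_k$, where $\beta_k=2S^*+z_0+2\sum_{i<k}\gamma^{-i-1}q_i$. Let $\tilde Y=\gamma^{-k-1}O_kY_k$ and $\tilde\zeta=S_{k+1}-S_k$. If $\|\tilde Y\|\ge\|S_k\|$, then
$$\|\tilde Y+\tilde\zeta\|\le\|S_{k+1}\|+\|\tilde Y\|-\|S_k\|\le\|S_{k+1}\|+\beta_k+\gamma^{-k-1}q_k .$$
Otherwise $\tilde Y$ lies between $0$ and $S_k$, and convexity gives $\|\tilde Y+\tilde\zeta\|\le\max\{\|\tilde\zeta\|,\|S_{k+1}\|\}\le2S^*$. Either case completes the induction. ∎

To *track* closed sets $\mathcal S_k$ means to apply (c) as follows. We let $z_k$ be the distance from the process to $\mathcal S_k$, and let $Y_k$ be its noiseless update minus a nearest point of $\mathcal S_{k+1}$. The second hypothesis of (c) is then automatic.

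### B. Lemma 2 and Its Proof

Let $\tilde U$ consist of any $d$ of the vectors $u_i$, and let $\tilde U_\perp$ consist of the others. Denote the corresponding diagonal eigenvalue matrices by $\Lambda$ and $\Lambda_\perp$, and put $g=\lambda_{\min}(\Lambda)-\lambda_{\max}(\Lambda_\perp)$.

**Lemma 2.** (a) Let $\|W\|_2\le2$ and $h\kappa\le1/C$. Write $\sigma_j=\sigma_j(\tilde U^TW)$ and $\sigma_j'=\sigma_j(\tilde U^T(W+hf(W)))$. Then
$$\sum_j\Big[\sigma_j+h\sigma_j\big(g(1-\sigma_j^2)-C\kappa\|E\|\big)-\sigma_j'\Big]_+\le h\|\Gamma E\|_*+Cd\kappa^2h^2,\tag{9}$$
and consequently
$$\sum_j\big[\sigma_j+hg\sigma_j(1-\sigma_j^2)-\sigma_j'\big]_+\le Chd\kappa(\|E\|+h\kappa).\tag{10}$$

(b) Let $H=\tilde U(S+\Omega)+\tilde U_\perp H_\perp$, with $S$ symmetric, $\Omega$ skew-symmetric and $\|H\|\le1$. Up to an error of norm at most $8\kappa\|H\|^2$,
$$f(\tilde U+H)=-2\tilde U(\Lambda S+S\Lambda)+\tilde U_\perp(\Lambda_\perp H_\perp-H_\perp\Lambda).$$

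*Proof.* (a) Split $f=f_0+\Gamma E$, where $f_0=\Gamma+WME$. Consider any point with $\|W\|_2\le3$, and let $x,y$ be left and right singular vectors of $\tilde U^TW$ with singular value $\sigma$. Then
$$x^T\tilde U^Tf_0y=\sigma\,(x^T\Lambda x-y^TMy+y^TMEy).$$
Put $q=\|\tilde U_\perp^TWy\|^2=1-\sigma^2-y^TEy\ge0$. Since $y^TMy\le\sigma^2x^T\Lambda x+\lambda_{\max}(\Lambda_\perp)q$, the expression in parentheses is at least $gq-C\kappa\|E\|_2$. It is therefore at least $g(1-\sigma^2)-C\kappa\|E\|_2$.

Apply this along the segment $W+\tau f_0(W)$, $0\le\tau\le h$. There $\sigma_j$ and $\|E\|_2$ change by at most $Ch\kappa$, and $f_0$ changes by at most $Ch\kappa^2$ in operator norm. By (F3), the derivative of the $j$th singular value is almost everywhere at least
$$\sigma_j\big(g(1-\sigma_j^2)-C\kappa\|E\|\big)-Ch\kappa^2 .$$
This also holds on intervals where that singular value vanishes. Integrate, and use (F1) to add the term $h\tilde U^T\Gamma E$. This gives (9), and $\|\Gamma\|_2\le C\kappa$ gives (10).

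(b) Expand $f(W)=2RW-RWW^TW-WW^TRW$ at $\tilde U$. The constant term vanishes and the linear term is as displayed. Each of the remaining eight terms has norm at most $\kappa\|H\|^2$. ∎

### C. Lemma 3 and Its Proof

The term $\Gamma E$ in (9) is the drift that can oppose the escape. Part (b) below controls its total effect.

**Lemma 3.** Let $N$ and $W_0$ be admissible, and put $n_1=\lfloor w/h\rfloor$.

(a) Let $1\le t\le T+1$ and $1\le\ell'\le3T$. With probability at least $1-2e^{-\ell'}$, every $n\le t/h$ satisfies
$$\|E_n\|\le Cds\sqrt{t\ell'}\le1,\qquad\sum_{k<n}\|X_k\|^2\le a .$$

(b) With probability at least $1-5e^{-\ell}$, the conclusion of (a) holds for $(t,\ell')=(w,\ell)$, and
$$h\sum_{n<n_1}\|\Gamma_nE_n\|_*\le Ca\sqrt{\rho d^3\ell\,w\log(\kappa w)} .$$

*Proof.* (a) Since $W^Tf=EM+ME$, we have
$$E_{k+1}=Y_k+\zeta_k-X_k^TX_k,\qquad Y_k=E_k-2h(E_kM_k+M_kE_k),\tag{11}$$
where $\zeta_k=-W_k^TZ_k-Z_k^TW_k$. After setting $\zeta_k=0$ when $\|W_k\|_2>2$, this sequence is $16hs^2$-sub-Gaussian.

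Suppose that $\|W_k\|_2\le2$ for $k<n$. In an eigenbasis of $M_k$, with eigenvalues $\alpha_i$, the entries of $Y_k$ are those of $E_k$ multiplied by $1-2h(\alpha_i+\alpha_j)\in[0,1]$. Hence
$$\|Y_k\|^2\le\|E_k\|^2-4h\operatorname{tr}(E_kM_kE_k).\tag{12}$$
Lemma 1(b), the bound $\|f\|^2\le Cd\kappa^2$ and (8) give
$$\sum_{k<n}\|X_k\|^2\le CdT(h\kappa^2+Ds^2)\le a.$$
Lemma 1(c), with $\gamma=1$, $z_k=\|E_k\|$ and $q_k=\|X_k\|^2$, then gives
$$\|E_n\|\le s+2a+24s\sqrt{t(d^2+\ell')}\le Cds\sqrt{t\ell'}\le1.$$
Thus $\|W_n\|_2\le2$, and (a) follows by induction.

(b) Work on the event of (a), and let $\bar e=Cds\sqrt{w\ell}$ be its bound on $\|E_n\|$. All sums below are over $n<n_1$. Squaring (11), using (12) and summing gives
$$4h\sum\operatorname{tr}(E_nM_nE_n)\le s^2+2\sum\langle Y_n,\zeta_n\rangle+2\sum\|\zeta_n\|^2+2\bar ea+2a^2 .$$
Apply Lemma 1(a), with $H_n=Y_n\mathbf 1\{\|Y_n\|\le\bar e\}$, and Lemma 1(b). The right side is then at most $C\bar e^2$. With $G_n=(M_n+I/w)^{-1}$, it follows that
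$$h\sum\|G_n^{-1/2}E_n\|^2\le Cd^2s^2w\ell.\tag{13}$$

Next consider $\mathcal L(W)=\log\det(I+wM)$, which lies in $[0,d\log(1+4\kappa w)]$ on the ball. Its gradient is $2RWG$. Since $\|G^{1/2}W^TR^{1/2}\|_2\le1$, its second derivative in a direction $X$ satisfies
$$2\operatorname{tr}(GX^TRX)-\|G^{1/2}(W^TRX+X^TRW)G^{1/2}\|^2\ge-4\kappa w\|X\|^2 .$$
The identity $W^TRf=\Gamma^T\Gamma+\Gamma^TRWE+M(EM+ME)$ gives
$$\langle\nabla\mathcal L,f\rangle\ge2\|\Gamma G^{1/2}\|^2-Cd\kappa^2w\bar e .$$
Sum Taylor's inequality along the path, and bound the noise term by Lemma 1(a), using $\|\nabla\mathcal L\|\le4\kappa w\sqrt d$ on the ball. By (8), the error terms total at most
$$Cd\kappa^2w^2\bar e+4\kappa ws\sqrt{2dw\ell}+2\kappa wa\le C\kappa^2T^{7/2}s\le1 .$$
Therefore
$$h\sum\|\Gamma_nG_n^{1/2}\|^2\le Cd\log(\kappa w).\tag{14}$$
Finally, $\|\Gamma E\|_*\le\|\Gamma G^{1/2}\|\,\|G^{-1/2}E\|$. Combine (13) and (14) by Cauchy–Schwarz, and use $s=\sqrt\rho\,a$. ∎

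### D. Proof of Theorem 1

We first show that a small singular value can persist only if the adverse drift accumulates linearly in time.

**Lemma 4.** Let $A_{n+1}=A_n'+\zeta_n\in\mathbb R^{m\times d}$, where $m\ge d$ and $A_n,A_n'$ are $\mathcal F_n$-measurable. Let $\zeta_n$ be $hs^2$-sub-Gaussian with conditional covariance at least $ha^2I$, and let $\rho=s^2/a^2$. Suppose that $h\rho^2\le1/128$ and $\ell\ge2$, and that a number $c$ and an integer $n_1$ satisfy
$$c\ge b:=384\rho mda,\qquad t:=n_1h\ge10^6\rho md^2\big(\ell+\log(c/a)\big).$$
Put
$$\omega_n=\sum_j\big[\min\{(1+h/2)\sigma_j(A_n),2c\}-\sigma_j(A_n')\big]_+ .$$
With probability at least $1-3e^{-\ell}$, either $\sigma_d(A_n)\ge c$ for some $n\le n_1$, or $\sum_{n<n_1}\omega_n\ge at/256$.

*Proof.* Let $\phi$ be the even function with $\phi(0)=0$ and
$$\phi'(x)=\begin{cases}\min\{x/a,\,1,\,b/x\},&0<x\le c,\\ b(2c-x)_+/c^2,&x>c.\end{cases}$$
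The potential $\Phi(A)=\sum_j\phi(\sigma_j(A))$ satisfies
$$0\le\Phi\le db\big(2+\log(c/a)\big)\le at/256.\tag{15}$$
Let $J_n$ be the indicator of $\sigma_d(A_n')\le a/2$.

*The noiseless step.* On $[0,\infty)$, the function $\phi$ is nondecreasing and 1-Lipschitz, and it is constant beyond $2c$. So $\phi(\sigma_j(A_n'))$ is at least $\phi((1+h/2)\sigma_j(A_n))$ minus the $j$th summand of $\omega_n$.

Suppose that $\sigma_d(A_n)<c$ and $J_n=0$. If $\sigma_d(A_n)\ge a/4$, the factor $1+h/2$ raises the $d$th term by at least $(a/16)\log(1+h/2)\ge ah/64$, because $x\phi'(x)\ge a/16$ on $[a/4,3c/2]$. If $\sigma_d(A_n)<a/4$, that term rises by at least $\phi(a/2)-\phi(a/4)=3a/32$. Hence, whenever $\sigma_d(A_n)<c$,
$$\Phi(A_n')\ge\Phi(A_n)+(1-J_n)ah/64-\omega_n.\tag{16}$$

*The noise.* Take a singular value decomposition $A_n'=\sum_j\sigma_j'x_jy_j^T$, and put $\eta_j=x_j^T\zeta_ny_j$. The function $\psi(x)=\phi(x)+x^2/(2b)$ is even and convex, with $\psi''\ge1/a$ on $(-a,a)$. By (F2),
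$$\Phi(A_{n+1})\ge\sum_j\psi(\sigma_j'+\eta_j)-\frac{\|A_n'+\zeta_n\|^2}{2b}.$$
Bound each term by its tangent, and keep the curvature of the $d$th term when $J_n=1$. This gives
$$\Phi(A_{n+1})\ge\Phi(A_n')+\langle H_n,\zeta_n\rangle+J_n\chi_n-\frac{\|\zeta_n\|^2}{2b},\tag{17}$$
where $H_n=\sum_j\phi'(\sigma_j')x_jy_j^T$ has norm at most $\sqrt d$, and $\chi_n=\min\{\eta_d^2,a^2/4\}/(2a)$.

The sub-Gaussian tail bound gives $\mathsf E_n\eta_d^4\le16h^2s^4$. Since $\min\{x^2,a^2/4\}\ge x^2-4x^4/a^2$, we obtain $\mathsf E_n\chi_n\ge ah/4$ and $\mathsf E_n\chi_n^2\le4h^2\rho^2a^2$. Therefore
$$\mathsf E_ne^{-\chi_n/a}\le1-h/4+2h^2\rho^2\le e^{-h/8}.$$
Chernoff's bound and Lemma 1(a),(b) show that, with probability at least $1-3e^{-\ell}$,
$$\sum J_n\chi_n\ge\frac{ah}8\sum J_n-a\ell,\qquad \sum\langle H_n,\zeta_n\rangle\ge-s\sqrt{2dt\ell},$$
$$\sum\frac{\|\zeta_n\|^2}{2b}\le\frac{3mds^2t}{2b}=\frac{at}{256}.$$
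The hypothesis on $t$ also gives $a\ell+s\sqrt{2dt\ell}\le at/256$. If $\sigma_d(A_n)<c$ throughout, summing (16) and (17) yields
$$\Phi(A_{n_1})-\Phi(A_0)\ge\frac{at}{64}-\frac{2at}{256}-\sum\omega_n.$$
Together with (15), this proves the lemma. ∎

To prove Theorem 1, apply Lemma 4 with
$$A_n=U^TW_n,\quad A_n'=U^T(W_n+hf(W_n)),\quad c=\kappa^4w^2a,\quad n_1=\lfloor w/h\rfloor.$$
Its hypotheses hold for large $C_1$, by (8) and the bound $\log(\kappa w)\le C\log(C_1)\log(\kappa\rho d\ell)$.

We have $c\le T^{-2}$, and on the event of Lemma 3(b) also $C\kappa\|E_n\|\le1/4$. Treating $\sigma\le1/2$ and $1/2<\sigma\le2$ separately, we find
$$\sigma+h\sigma(1-\sigma^2-C\kappa\|E_n\|)\ge\min\{(1+h/2)\sigma,2c\}.$$
So (9), with $g=1$, and Lemma 3(b) give
$$\sum_{n<n_1}\omega_n\le Caw\sqrt{\frac{\log C_1}{C_1}}+Cd\kappa^2hw<\frac{an_1h}{256}.$$
This excludes the second alternative of Lemma 4. ∎

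### E. Proof of Theorem 2

Apply Lemma 3(a) with $t=1,\dots,\lceil T\rceil$ and $\ell'=\ell+t$. Outside an event of probability $2e^{-\ell}$,
$$\|E_n\|\le Cds(nh+\ell)\qquad\text{for all }n\le N.\tag{18}$$
Let $\tau$ be the first round outside $\mathcal R_{\rm sa}$, truncated at $n_1$, and work on the event of Theorem 1.

Put $p(x)=x+hx(1-x^2)$, so that $0\le p'\le1+h$ on $[0,2]$. Define $\theta_0=c$ and $\theta_{k+1}=p(\theta_k)\in(0,1)$. Since $1-\theta_{k+1}^2\le(1-\theta_k^2)(1-2h\theta_k^2)$, each step multiplies $\theta_k/\sqrt{1-\theta_k^2}$ by at least $(1+h(1-\theta_k^2))(1+h\theta_k^2)\ge1+h$. Thus
$$1-\theta_k\le1-\theta_k^2\le\big(c(1+h)^k\big)^{-2}.\tag{19}$$

Let $n_2$ be the least integer with $c(1+h)^{n_2}\ge2\sqrt d/r_0$. Then
$$(1+h)^{n_2}\le\frac{256\sqrt d}{\kappa^3w^2a}\le\frac1{ea}.\tag{20}$$
As $h\le a$, it follows that $n_2h\le(1+h)(\log(1/a)-1)\le\log(1/a)$. In particular, $\tau+n_2\le N$.

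Track the sets $\{\sigma_d\ge\theta_k\}$ with the process $U^TW_{\tau+k}$, starting from $z_0=0$. By (F1), (10) and (18), Lemma 1(c) applies with $\gamma=1+h$ and $q_k=Chd^2\kappa s(w+kh)$. We have
$$\sum_{k\ge0}h\gamma^{-k-1}(w+kh)=w+1,\qquad h\sum_{k\ge1}\gamma^{-2k}\le1.$$
Hence $z_{n_2}\le C\gamma^{n_2}d^2\kappa ws$. By (20) and (8),
$$\sqrt d\,z_{n_2}\le\frac{Cd^3\sqrt\rho}{\kappa^2w}\le\frac{r_0^2}8 .$$
At round $\tau+n_2$, inequalities (18) and (19) now give
$$\operatorname{dist}(W)^2=2\sum_j\big(1-\sigma_j(U^TW)\big)-\operatorname{tr}E\le2d(1-\theta_{n_2})+2\sqrt d\,z_{n_2}+\sqrt d\,\|E\|\le r_0^2 .$$
The failure probabilities sum to $(8+2+1)e^{-\ell}$. ∎

### F. Proof of Theorem 3

Let $x=\operatorname{dist}(W)\le2r_0$. Since $f(WQ)=f(W)Q$, we may assume that $U$ is a nearest minimizer. Then $U^TW$ is symmetric, so $\Omega=0$ in Lemma 2(b). The linear term there multiplies the entries of $S$ and $H_\perp$ by numbers in $[-4\kappa,-1]$. Hence
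$$\operatorname{dist}(W+hf(W))\le p(x):=(1-h)x+8\kappa hx^2,$$
and $0\le p'\le1-h/2$ on $[0,2r_0]$.

Let $\theta_0=r_0$ and $\theta_{k+1}=p(\theta_k)$. Then $\theta_k\le r_0(1-h/2)^k$, and so
$$\theta_n\le r_0\exp\Big(-nh+8\kappa h\sum_k\theta_k\Big)\le e^{-nh}.$$
Track the sets $\mathcal R_{\rm op}(\theta_k)$. We have $z_0=0$, and $\|Y_k\|\le(1-h/2)z_k$ whenever $z_k\le r_0$. Lemma 1(c) with $\gamma=1$ shows inductively that $z_k\le6s\sqrt{nh(Dd+\ell)}\le r_0$ for all $k\le n$. A second application, with $\gamma=1-h/2$, gives
$$z_n\le6s\sqrt{\frac{(Dd+\ell)h}{1-\gamma^2}}\le9s\sqrt{Dd+\ell}.$$
Finally, $\operatorname{dist}(W_n)\le\theta_n+z_n$. ∎

### G. Proof of Theorem 5

Take $\tilde U=W_0$, so that $g=-1$. The matrix $\tilde U^TUQ$ is singular for every $Q$, and therefore $\operatorname{dist}(W)\ge\sigma_d(\tilde U^TW)$.

*Leaving the saddle.* Let $\beta=6s\sqrt{Dd+\ell}\le r_0$ and $\gamma=1+h$. Let $n_0$ be the largest integer with $\beta\gamma^{n_0}\le r_0$. The multipliers in Lemma 2(b) now lie in $[-4\kappa,1]$. We can therefore track the single point $W_0$ with $q_k=8\kappa hz_k^2$, as long as $z_k\le1$. Induction gives $z_k\le2\beta\gamma^k$ for $k\le n_0$, because
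$$2\sum_{i<k}\gamma^{-i-1}q_i\le64\kappa\beta^2\gamma^k\le\beta .$$
Hence $\sigma_d(\tilde U^TW_n)\ge1-2r_0>1/2\ge r$ for $n\le n_0$. If $n_0\ge N$, we are done.

*Approaching the optimum.* Put $\theta_k=(1-h)^k/2$, and track $\{\sigma_d\ge\theta_k\}$ with the process $\tilde U^TW_{n_0+k}$. By (10) and Lemma 3(a), we may take $\gamma=1$ and $q_k=Chd^2\kappa s\sqrt{T\ell}$. For $n_0+k\le N$, this gives
$$z_k\le C\kappa d^2\sqrt\ell\,T^{3/2}s\le\kappa T^3s\le r .$$
By (8), also $\theta_k\ge e^{-kh}/4$. Thus $\operatorname{dist}(W_{n_0+k})\ge\theta_k-z_k>r$ whenever $kh<\log(1/(8r))$. Since $n_0h>\log(r_0/\beta)-h$ and $3072e^h<4000$, this covers every round in the statement. The failure probability is at most $4e^{-\ell}$. ∎

### H. Proof of Corollary 2

Let $\lambda>0$ be the smallest eigenvalue of the normalized $R$, and put $\Theta=\frac12\log(1/\mu)$. Then $Nh=(1+1/\lambda)\Theta+O(h)$. In this proof, implied constants may depend on all fixed parameters. We allow failure probability $\delta/5$ in each of five steps.

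1. Repeat the proof of Lemma 3(a) on a sufficiently large fixed ball, using (4) for that ball. It gives $\sum_{n<N}\|X_n\|^2=O(\mu\Theta)$ and $\|E_n\|\le\|E_0\|+o(1)$ for $n\le N$. So the path stays in the ball.

2. A singular triple of $W$ itself satisfies $x^Tf(W)y=2\sigma(1-\sigma^2)x^TRx$. Put $p(x)=x+2\lambda hx(1-x^2)$. As in Lemma 2, (F3) gives
$$\sigma_j(W+hf(W))\ge p\big(\min\{\sigma_j(W),1\}\big)-O(h^2).\tag{21}$$
Apply Lemma 4 to $A_n=W_n$, with threshold $c=\Theta\sqrt\mu$ and with $(\lambda h,a/\sqrt\lambda,s/\sqrt\lambda)$ in place of $(h,a,s)$. Over time $O(\log\Theta)$, the sum of the $\omega_n$ is $o(\sqrt\mu)$. Hence $\sigma_d(W_n)$ reaches $c$ within that time.

3. From then on, track $\{\sigma_d\ge\theta_k\}$, where $\theta_0=c$ and $\theta_{k+1}=p(\theta_k)$. By (21), we may take $\gamma=1+2\lambda h$ and $q_k=O(h^2)$. Stop when $c\gamma^k$ first exceeds $4$, which takes time at most $\Theta/(2\lambda)$. At that point $z_k=O(\sqrt\mu/c)=o(1)$. Inequality (19), with $2\lambda h$ in place of $h$, gives $\sigma_d(W)\ge0.9$.

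4. Tracking the fixed set $\{\sigma_d\ge0.9\}$ with $\gamma=1$ shows that $\sigma_d(W_n)\ge3/4$ until round $N$. So $M_n\succeq(9\lambda/16)I$, and in (11) we have $\|Y_n\|\le(1-9\lambda h/4)\|E_n\|$. By Lemma 1(c), a further time $4\Theta/(9\lambda)+O(h)$ gives $\|E\|=O(\sqrt\mu)$.

5. Enlarge $V_{\max}$ by a constant factor so that this iterate is admissible. The remaining time is at least $\Theta+\Theta/(18\lambda)-O(\log\Theta)$. It exceeds $w+\log(1/a)=\Theta+O(1)$ by an amount tending to infinity. Theorem 4, applied conditionally from this iterate, gives $\operatorname{dist}(W_N)=o(1)$. ∎
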